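# Hidden Layer Saturation in Quantum Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical restricted Boltzmann machine with polynomially bounded weights approximates any distribution, given enough hidden units. We prove that the quantum version of this statement is false. The cause is a compression theorem that holds for every choice of weights. The visible state of a machine with one layer of $m$ hidden qubits is close in trace norm to a classical mixture of small machines, whose size is polynomial in $\log m$, in the weights and in the number $n$ of visible qubits. Consequently, the fidelity with a typical target is exponentially small on the entire training landscape, even with weights $2^{\Omega(n)}$ and doubly exponentially many hidden units. With no limit on the width it remains below $1/2+o(1)$. We also show how the obstruction can be removed: one hidden layer is universal with weights $2^{O(n)}$, and two hidden layers approximate every pure state with polynomial weights.

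## I. Introduction

A quantum Boltzmann machine models data by the marginal of a thermal state on a set of visible qubits [1–3]. The remaining, hidden, qubits are meant to supply expressive power. Classically they do so without limit, since one hidden layer approximates every distribution [4, 5]. The usual construction gives each string $x$ a hidden unit that multiplies the weight of a string $v$ by $1+\exp(c_x-W\,\mathrm{dist}(v,x))$. A coupling $W=O(n+\log(1/\epsilon))$ suffices for error $\epsilon$.

Ortiz Marrero, Kieferová and Wiebe [6] asked whether this power survives quantization. They argued that a large hidden layer brings no benefit, because entanglement with it leaves the visible state featureless and produces a barren plateau [7]. Their theorems assume that the eigenbasis of the Hamiltonian comes from a unitary 2-design. They therefore do not constrain a local machine with carefully chosen weights, and the authors proposed generative pretraining as a way to find such weights.

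In this paper we prove a version of their thesis that needs no randomness in the model. For a single hidden layer, all but a few of the hidden qubits act as a source of classical randomness. This rules out universal approximation unless the weights are exponentially large. The table lists the consequences for a Haar-random target on $n$ qubits. Here $c>0$ is an absolute constant, and the strength is the largest total weight attached to one hidden unit.

| Hidden layers | Strength | Hidden units | Best fidelity |
|---|---|---|---|
| one | $\le 2^{cn}$ | $\le\exp(2^{cn})$ | $O(2^{-cn})$ |
| one | $\le 2^{cn}/2$ | unlimited | $\le 1/2+O(2^{-cn})$ |
| one | $2^{O(n)}$ | $6^n$ | $\ge 0.99$ |
| two | $O(n^5)$ | $O(2^n)$ | $\ge 0.99$ |

Parameter counting does not explain the first two rows, since those machines may have far more parameters than the target.

Known separations between shallow and deep Boltzmann machines concern the number of units needed by two models that are both universal [8–10]. Ours persists at every width. Demidik et al. [11] compared quantum and classical hidden units when all visible couplings commute. The universality results for neural wave functions [9] and for postselected machines [12] concern different objects from thermal marginals.

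The compression theorem has three kinds of predecessor. Classical Gibbs measures of low complexity are mixtures of near-product measures in a transportation metric [13, 14]. Quantum mean-field theorems give approximations to energies and free energies with extensive error [15, 16]. Baths of free fermions can be compressed by using their Gaussian structure [17, 18]. Here the bath is an arbitrary collection of mutually noninteracting spins, the total coupling may be exponentially large, and the error is in trace norm.

## II. The Cost of Noncommuting Couplings

We write $\mathcal Z(H)=\mathrm{Tr}\,e^{-H}$, $\rho(H)=e^{-H}/\mathcal Z(H)$ and $\rho_v(H)=\mathrm{Tr}_h\,\rho(H)$. The inverse temperature is absorbed into the weights. With $S$ the von Neumann entropy and $D$ the relative entropy, the Gibbs variational principle reads

$$\log\mathcal Z(H)-S(\tau)+\langle H\rangle_\tau=D(\tau\|\rho(H))\ge0. \tag{1}$$

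A *one-layer machine* is a Hamiltonian

$$H=H_0-\sum_{j=1}^m\sum_{\mu=0}^r P_\mu\otimes(b_{j\mu}\cdot\sigma_j). \tag{2}$$

Here $\sigma_j$ is the Pauli vector of hidden qubit $j$, and $b_{j\mu}\in\mathbb R^3$. The Hermitian operators $H_0,P_1,\dots,P_r$ act on a finite-dimensional visible space, with $\|P_\mu\|\le1$ and $P_0=I$. The *strength* is $\max_j\sum_\mu|b_{j\mu}|$.

A *quantum restricted Boltzmann machine* (QRBM) is the case in which $P_1,\dots,P_r$ are the $3n$ single-qubit Pauli operators and $H_0$ is a linear combination of them.

We call a machine *$L$-bounded* if $r+1$, the strength and $\log m$ are all at most $L$. Throughout, $L$ exceeds a large absolute constant, and $C$ denotes absolute constants.

A hidden qubit is classical if all its couplings lie along one axis. We compare $H$ with a machine of this kind as follows. For $a\in[-1,1]^r$ put $b_j(a)=b_{j0}+\sum_{\mu\ge1}a_\mu b_{j\mu}$. The *frame* at a point $s\in[-1,1]^r$ consists of unit vectors $u_j$ with $b_j(s)=|b_j(s)|u_j$. Let $Z_j=u_j\cdot\sigma_j$, and let $\parallel$ and $\perp$ denote components along and orthogonal to $u_j$.

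The vectors $b_\mu^\perp=(b_{j\mu}^\perp)_j\in\mathbb R^{3m}$ satisfy $b_0^\perp=-\sum_{\mu\ge1}s_\mu b_\mu^\perp$. Their span therefore has an orthonormal basis $v^1,\dots,v^q$ with $q\le r$, and

$$H=H_\parallel-\sum_{\alpha=1}^qF_\alpha Q_\alpha,\qquad Q_\alpha=\sum_jv_j^\alpha\cdot\sigma_j,\qquad F_\alpha=\sum_{\mu=0}^r(b_\mu^\perp\cdot v^\alpha)P_\mu . \tag{3}$$

The operator $H_\parallel$ is (2) with $b_{j\mu}^\parallel$ in place of $b_{j\mu}$, so it commutes with every $Z_j$. If a state has means $\langle P_\mu\rangle=a_\mu$, then $\langle F\rangle=f(a)$. Here $f$ is an affine map onto $\mathbb R^q$, with $f(s)=0$ and $|f(a)|^2=\sum_j|b_j(a)^\perp|^2$.

Finally, define the *deficit* of a state $\tau$ by

$$\Delta(\tau)=\log\mathcal Z(H)-S(\tau)+\langle H_\parallel\rangle_\tau . \tag{4}$$

The operators $F_\alpha$ and $Q_\alpha$ can have norms of order $\sqrt m$. The deficit nevertheless controls their means up to polynomial factors in $L$.

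**Proposition 1.** *For an $L$-bounded machine, any frame and any state $\tau$,*

$$|\langle Q\rangle_\tau|^2\le2\Delta(\tau),\qquad |\langle F\rangle_\tau|^2\le4L\big(\Delta(\tau)+2L^2\big).$$

*Proof.* Each $F_\alpha Q_\alpha$ has mean zero in $\rho(H_\parallel)$. Hence (1) gives $\mathcal Z(H)\ge\mathcal Z(H_\parallel)$, and so $\Delta(\tau)\ge D(\tau\|\rho(H_\parallel))$. In a joint eigenstate of the $Z_j$, the mean of $e^{y\cdot Q}$ is $\prod_j\cosh|\sum_\alpha y_\alpha v_j^\alpha|\le e^{|y|^2/2}$. By (1) and the Golden–Thompson inequality, $\Delta(\tau)\ge y\cdot\langle Q\rangle_\tau-|y|^2/2$. Optimizing $y$ proves the first claim.

For the second claim we use two elementary bounds. Product trial states show that any visible state $\omega$ with means $a$ satisfies

$$\log\mathcal Z(H)\ge S(\omega)-\langle H_0\rangle_\omega+\sum_j\log2\cosh|b_j(a)|. \tag{5}$$

Since $\tanh x\ge x/(1+x)$, we also have, for $|b|\le L$,

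$$\log\cosh|b|\ge\log\cosh(b\cdot u_j)+|b^\perp|^2/(4L). \tag{6}$$

Write $\mathrm{Tr}\,e^{-H_\parallel+y\cdot F}$ as a sum over the eigenvalues $z\in\{\pm1\}^m$ of the $Z_j$. Group the strings $z$ by the integer parts of the $r+1$ fields $\sum_jz_j\,b_{j\mu}\cdot u_j$, as in classical mean-field theory [14]. There are at most $(2mL+2)^{r+1}$ groups.

In a given group, let $\omega$ be the visible Gibbs state of the largest term, and let $a$ be its means. The group contributes at most

$$e^{r+1}\,e^{S(\omega)-\langle H_0\rangle_\omega+y\cdot f(a)}\sum_ze^{\sum_jz_jb_j(a)\cdot u_j}\le e^{r+1}\,\mathcal Z(H)\,e^{y\cdot f(a)-|f(a)|^2/(4L)},$$

by (5) and (6). Therefore

$$\log\mathrm{Tr}\,e^{-H_\parallel+y\cdot F}\le\log\mathcal Z(H)+L|y|^2+2L^2.$$

Now (1) gives $y\cdot\langle F\rangle_\tau-L|y|^2\le\Delta(\tau)+2L^2$. Optimizing $y$ finishes the proof. ∎

## III. Compression of the Hidden Layer

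Our main structural result is the following.

**Theorem 2 (Compression).** *Let $H$ be an $L$-bounded one-layer machine. Then $\rho_v(H)$ is within $1/L$, in trace norm, of a convex combination of states $\rho_v(H')$, where*

$$H'=H_0+\sum_{\mu=0}^rP_\mu\otimes B_\mu$$

*and the $B_\mu$ are 4-local Hermitian operators of norm at most $e^{3L}$ on at most $L^{162}$ hidden qubits.*

The proof, given in Appendix A, has two stages. The first decomposes the Gibbs state into phases by weakly measuring a few collective hidden observables. Each phase is close to the Gibbs state of $H$ plus a quartic confining potential.

We choose these observables by a cutting-plane search for a frame in which the $Q_\alpha$ are small. If they turn out to be large, Proposition 1 turns the outcome into a hyperplane that separates the point $s$ from the true visible means. The search therefore ends after $O(L^2)$ rounds.

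The second stage removes the transverse couplings of most units at random and amplifies those of the survivors. The visible state is an even analytic function of each transverse amplitude, so only a second-order error remains. The confining potential keeps the phase stable during this process. Units that lose their transverse couplings become classical, and we condition on them.

The theorem assumes nothing about $H_0$, the visible dimension or the total coupling. It does leave the classical mixing distribution unrestricted, as classical universality requires. We have made no attempt to reduce the exponents, so the results should be read asymptotically.

## IV. Global Barren Plateaus

Classical mixing cannot increase the fidelity with a pure state. Theorem 2 therefore bounds the objective $O_{\rm obj}=|\psi\rangle\langle\psi|$ at all parameter values at once.

### A. Plateaus for exponentially wide machines

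For $L\ge3n+1$, let $\mathcal M(L)$ consist of the $L$-bounded machines whose $P_\mu$ are the single-qubit Pauli operators and whose $H_0$ is two-local with norm at most $e^{3L}$. We say that $\psi$ comes from a *$k$-design* if $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes k}$ is at most twice its Haar value, as an operator.

**Theorem 3 (Global plateau).** *Let $k=\lceil L^{652}\rceil$, and draw $\psi$ from a $k$-design on $n$ qubits. With probability at least $1-2e^{-k}$,*

$$\sup_{H\in\mathcal M(L)}\langle\psi|\rho_v(H)|\psi\rangle\le\frac2L+\frac{e^2k}{2^n}.$$

*In particular, for Haar-random $\psi$, large $n$ and $L=2^{cn}$ with $c=1/653$, the supremum is at most $10\cdot2^{-cn}$.*

*Proof.* After padding with idle qubits, the Hamiltonians $H'$ of Theorem 2 lie in a ball of radius $(L+1)e^{3L}$ in a real vector space of dimension at most $L^{650}$. This ball has a $1/L$-net in operator norm with at most $e^k$ points.

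Pinsker's inequality, applied to the symmetrized relative entropy, gives $\|\rho(H')-\rho(H'')\|_1\le\|H'-H''\|$. It therefore suffices to bound the fidelity on the net. For a fixed visible state $\omega$,

$$\mathbb E\,\langle\psi|\omega|\psi\rangle^k\le2\binom{2^n+k-1}{k}^{-1}\le2(k/2^n)^k .$$

So the fidelity exceeds $e^2k/2^n$ with probability at most $2e^{-2k}$. A union bound completes the proof. ∎

In the Haar case, every partial derivative of the fidelity is $O(2^{-cn/2})$ at every point of $\mathcal M(L)$. To see this, let $P$ be a Pauli operator. The bound $\|e^{-H-\zeta P}\|_1\le e^{|\zeta|}\mathcal Z(H)$ and Cauchy's estimate show that the fidelity has second derivative at most $C$ along $P$. A nonnegative function with this property has slope at most a constant times its square root.

The relative entropy $D(\psi\|\rho_v)\ge-\log\langle\psi|\rho_v|\psi\rangle$ is likewise $\Omega(n)$ everywhere. No initialization, loss function or pretraining can help, because no good parameters exist.

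The targets need not be hard to prepare. For $L=\mathrm{poly}(n)$, random circuits of polynomial size supply the required designs [19]. Their outputs have fidelity at most $3/L$ with every machine in $\mathcal M(L)$, although such a machine may have $e^L$ hidden units.

### B. Machines of unlimited width

For QRBMs we can remove the bound on $m$ entirely, with a weaker conclusion.

**Theorem 4 (Failure of universal approximation).** *Let $\psi$ be Haar-random on $n$ qubits. With probability $1-2^{-\Omega(n)}$, every QRBM of strength at most $2^{cn}/2$, with any number of hidden units and any visible biases, satisfies*

$$\langle\psi|\rho_v(H)|\psi\rangle\le\tfrac12+O(2^{-cn}).$$

The proof, in Appendix B, is a dichotomy. If the couplings lower the free energy by a large amount, then almost every phase freezes some visible qubit. That qubit cannot be entangled with the others, which costs half the fidelity. Otherwise the transverse couplings are weak enough to reduce the width from $m$ to $\sqrt m$, and we repeat until Theorem 3 applies.

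## V. Universality from Large Weights or Depth

Both the weight bound and the single hidden layer are needed for these results.

**Theorem 5 (Universality).** *Let $0<\epsilon<1/2$.*

*(a) Every density operator on $n$ qubits is within $\epsilon$, in trace norm, of the visible state of a QRBM with $6^n$ hidden units and weights $(2^n/\epsilon)^{O(1)}$.*

*(b) Every pure state on $n$ qubits has fidelity $1-O(\epsilon)$ with the visible state of a two-local machine with two hidden layers, $O(2^n)$ hidden units and weights $O(n^5/\epsilon^3)$. Only adjacent layers interact, and each hidden unit has a bounded number of neighbors.*

Part (a) is a second-order perturbative gadget in the manner of [20], with one hidden unit for each product of Pauli eigenstates. Together with Theorem 4, it shows that the strength needed for universality with one layer is $2^{\Theta(n)}$.

Part (b) adapts Kitaev's history state [21]. One excitation moves through the second hidden layer and tests whether the visible state is $\psi$, while the first hidden layer mediates its coupling to the visible qubits. Appendix C contains both proofs.

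## VI. Conclusion

Ref. [6] argued that a large hidden layer does not benefit a typical quantum Boltzmann machine. We have shown that a single hidden layer saturates for all weights of bounded strength. Beyond a small quantum core, extra units only enrich a classical mixture. One layer thus suffices for all classical data but fails on most pure quantum states. A second hidden layer removes this obstruction, although we make no claim that the resulting machine can be trained efficiently.

We have not determined the sharp exponent in the threshold $2^{\Theta(n)}$, nor whether the $1/2$ in Theorem 4 can be replaced by an exponentially small number. Our proof also uses the fact that the hidden units are qubits. Units of larger dimension remain to be treated.

## Appendix A: Proof of the Compression Theorem

Here we prove Theorem 2. Fix an $L$-bounded machine $H$. A *collective operator* is an operator $Q=\sum_jv_j\cdot\sigma_j$ with real coefficients, and its *size* is $\sum_j|v_j|^2$. An operator of size $\nu$ has norm at most $\sqrt{m\nu}$.

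### 1. Weak measurements

Let $\varphi$ be an even probability density whose square root is a Schwartz function. To *measure $Q$ with noise $\varphi$* is to apply the Kraus operators $\sqrt\varphi(Q-x)$, $x\in\mathbb R$. The outcome is distributed as a sharp outcome of $Q$ plus independent noise with density $\varphi$.

Let $\pi$ be the outcome density and $\tau_x$ the conditional state. In an eigenbasis of $Q$, Plancherel's theorem gives

$$\bar\tau:=\mathbb E\,\tau_x=\mathbb E_k\,e^{-ikQ}\tau e^{ikQ}, \tag{A1}$$

where the density of $k$ is the squared modulus of the Fourier transform of $\sqrt\varphi$. This density is even. We write $h$ for differential entropy.

**Lemma 6.** *If $Q$ has size at most $\nu$, and $K$ is $H$ or $H_\parallel$, then*

$$\mathbb E\,S(\tau_x)\ge S(\tau)-h(\pi)+h(\varphi),\qquad|\langle K\rangle_{\bar\tau}-\langle K\rangle_\tau|\le2L\nu\,\mathbb Ek^2 .$$

*Proof.* The first bound is the entropy-gain inequality [22]. Let $\mathcal N$ be the measurement channel, with the outcome retained. Data processing gives $D(\mathcal N\tau\|\mathcal NI)\le D(\tau\|I)=-S(\tau)$, and the left side equals $-h(\pi)-\mathbb E\,S(\tau_x)+h(\varphi)$.

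The second bound follows from (A1), $\mathbb Ek=0$ and $\|[Q,[Q,K]]\|\le4L\nu$. ∎

The next lemma extends Proposition 1 from means to interaction energies.

**Lemma 7.** *Fix a frame. For any collective operators $Q_1',\dots,Q_q'$ of size at most $3L^5$, any $x\in\mathbb R^q$ and any state $\tau$,*

$$\sum_\alpha\big|\langle F_\alpha(Q'_\alpha-x_\alpha)\rangle_\tau\big|\le\tfrac12\Delta(\tau)+2L^2\sum_\alpha\langle(Q'_\alpha-x_\alpha)^2\rangle_\tau+2L^6 .$$

*Proof.* Fix $\alpha$ and measure $Q'_\alpha$ with standard Gaussian noise, obtaining $y$. Here $\mathbb Ek^2=1/4$ and $h(\pi)-h(\varphi)\le\frac12\log(1+3mL^5)$. Lemma 6 therefore gives

$$\mathbb E\,\Delta(\tau_y)+2L^2\le\Delta(\tau)+2L^6.$$

The outcome is unbiased, and $F_\alpha$ commutes with the Kraus operators. Hence

$$\langle F_\alpha(Q'_\alpha-x_\alpha)\rangle_\tau=\mathbb E\big[(y-x_\alpha)\langle F_\alpha\rangle_{\tau_y}\big].$$

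Put $A=1+\langle(Q'_\alpha-x_\alpha)^2\rangle_\tau$. By Cauchy–Schwarz and Proposition 1, the modulus of this expression is at most

$$\sqrt{4LA\,(\Delta(\tau)+2L^6)}\le\frac{\Delta(\tau)+2L^6}{2L}+2L^2A .$$

Summing over $\alpha\le q\le L$ and using $\Delta\ge0$ proves the lemma. ∎

### 2. Decomposition into phases

Put $R=L^8$ and $U(y)=(y/R)^4$.

**Lemma 8.** *Let $W=\sum_jv_j\cdot\sigma_j-x$ with $x$ real and $\max_j|v_j|\le1$. Let $E=\sum_jE_j$, where $E_j$ is any operator on hidden qubit $j$ and $\sum_j\|E_j\|\le\eta$. Then every state satisfies*

$$|\langle U(W+E)-U(W)\rangle|\le\frac CR(\eta+\eta^4)\big(1+\langle U(W)\rangle\big).$$

*Proof.* It suffices to treat a unit vector $\phi$. Put $a=1+\langle W^4\rangle^{1/4}$ and

$$M=(W+E)^2-W^2=2EW+[W,E]+E^2.$$

Since $\|[W,E]\|\le2\eta$, both $\|M\phi\|$ and $\|M^\dagger\phi\|$ are at most $(4\eta+\eta^2)a$. Thus $|\langle W^2M+MW^2+M^2\rangle|\le C(\eta+\eta^4)a^3$. Finally, $a^3\le CR^3(1+\langle U(W)\rangle)$. ∎

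A *pinned machine* is a Hamiltonian

$$G=H+V,\qquad V=\sum_{\beta=1}^pU(Q_\beta-x_\beta),\qquad p\le2L^3,$$

in which each $Q_\beta$ is a collective operator of size one. Put $\kappa(G)=\log\mathcal Z(H)-\log\mathcal Z(G)$. By (1),

$$0\le\langle V\rangle_{\rho(G)}\le\kappa(G). \tag{A2}$$

We call $G$ *good* if $\kappa(G)\le L^6$.

**Lemma 9.** *Let $G$ be good, and let $Q$ have size one. There is a finitely supported random variable $x$ such that $G_x=G+U(Q-x)$ satisfies*

$$\|\mathbb E\,\rho_v(G_x)-\rho_v(G)\|_1\le CL^{-5},\qquad\mathbb E\,\kappa(G_x)\le\kappa(G)+L .$$

*Proof.* Measure $Q$ in $\tau=\rho(G)$ with noise $\varphi=e^{-U}/c_R$, where $c_R=\int e^{-U}\ge R$. By scaling, $\mathbb E|k|^i\le CR^{-i}$ for $i\le4$.

Conjugation by $e^{ikQ}$ changes each $Q_\beta$ by single-qubit terms whose norms sum to at most $2|k|$. Lemmas 6 and 8, together with (A2), give

$$\delta:=|\langle G\rangle_{\bar\tau}-\langle G\rangle_\tau|\le C(L+p+L^6)/R^2\le CL^{-10}.$$

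We also have $\mathbb E\langle U(Q-x)\rangle_{\tau_x}=\int\varphi U=h(\varphi)-\log c_R$. Combining this with (1) and Lemma 6 yields

$$0\le\mathbb E\,D(\tau_x\|\rho(G_x))\le\delta+\mathbb E\log\frac{\mathcal Z(G_x)}{c_R\,\mathcal Z(G)\,\pi(x)} . \tag{A3}$$

Golden–Thompson gives $\int\mathcal Z(G_x)\,dx\le c_R\mathcal Z(G)$. By Jensen's inequality, the last expectation in (A3) is therefore nonpositive. The measurement does not change the average visible state, so Pinsker's inequality proves the first claim.

Inequality (A3) also gives $\mathbb E\,\kappa(G_x)\le\kappa(G)+\delta+h(\pi)-\log c_R$. The outcome has variance at most $m+R^2$, so $h(\pi)-\log c_R\le L-1$. This proves the second claim. By Carathéodory's theorem, a finitely supported $x$ has the same two expectations. ∎

We say that $G$ *pins a frame at $x$* if $V$ contains the terms $U(Q_\alpha-x_\alpha)$, $\alpha\le q$, for the operators (3) of that frame.

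**Lemma 10.** *Suppose that a good machine $G$ pins a frame at $x$. Let $\tau=\rho(G)$ have visible means $a$.*

*(i) If $|x|>L^{12}$, then $x\cdot f(a)\ge|x|$.*

*(ii) If $|x|\le L^{12}$, then $\Delta(\tau)\le L^{27}$.*

*Proof.* By (1), (3) and (4),

$$\Delta(\tau)=\kappa(G)+\langle F\cdot Q\rangle_\tau-\langle V\rangle_\tau\le L^6+\langle F\cdot Q\rangle_\tau . \tag{A4}$$

By (A2), $\sum_\alpha\langle(Q_\alpha-x_\alpha)^2\rangle_\tau\le qR^2L^3\le L^{20}$. Lemma 7 then gives

$$\tfrac12\Delta(\tau)\le x\cdot f(a)+3L^{22}.$$

In case (i) we have $|\langle Q\rangle_\tau|\ge|x|/2$, so Proposition 1 gives $\Delta(\tau)\ge|x|^2/8$. Hence $x\cdot f(a)\ge|x|^2/16-3L^{22}\ge|x|$.

In case (ii) we have $\sum_\alpha\langle Q_\alpha^2\rangle_\tau\le3L^{24}$. Applying Lemma 7 with zero shift to (A4) proves the claim. ∎

Call $G$ *centered* if it is good and pins some frame at a point with $|x|\le L^{12}$.

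**Proposition 11.** *There is a random pinned machine $G$ with $\|\mathbb E\,\rho_v(G)-\rho_v(H)\|_1\le CL^{-2}$ that is centered with probability at least $1-2L^{-2}$.*

*Proof.* We use the center-of-gravity method. Start with $G=H$ and $\Omega=[-1,1]^r$. Perform the following round at most $T=\lfloor2L^2\rfloor$ times.

1. Take the frame at the centroid $s$ of $\Omega$.
2. Pin its operators $Q_1,\dots,Q_q$ in turn by Lemma 9, obtaining $x$. Abort as soon as the machine is not good.
3. If $|x|\le L^{12}$, stop. Otherwise replace $\Omega$ by $\Omega\cap\{a:x\cdot f(a)\ge0\}$.

At most $2L^3$ pins are added. The total error is thus at most $CL^{-2}$, and the final $\kappa$ has mean at most $2L^4$. By Markov's inequality, we abort with probability at most $2L^{-2}$.

It remains to show that $T$ cuts cannot occur. Grünbaum's theorem [23] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Each of our cuts has this form, because $f$ is onto and $f(s)=0$. After $T$ cuts, the fraction of the cube that remains is less than $e^{-0.8L^2}$.

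On the other hand, the last machine is good and pins all $T$ frames. By Lemma 10(i), its means $a$ satisfy $x\cdot f(a)\ge|x|$ for every cut. In every frame,

$$|f(a)-f(a')|\le L\sqrt m\,\|a-a'\|_\infty\le e^{0.6L}\|a-a'\|_\infty .$$

So $\Omega$ contains all points of the cube within $\ell_\infty$ distance $e^{-0.6L}$ of $a$. These form a fraction at least $e^{-0.7L^2}$ of the cube, which is a contradiction. ∎

### 3. Random rounding

**Lemma 12.** *Let $Y(\zeta)$ be an entire, even, matrix-valued function that is positive definite for real $\zeta$. Suppose that $\mathrm{Tr}\,Y(1)=1$ and that $\|Y(\zeta)\|_1\le e$ for $|\zeta-1|\le1/\lambda$. Let $C_0\lambda^2\le\theta\le1$, with $C_0$ a large absolute constant. Let $t=\theta^{-1/2}$ with probability $\theta$, and $t=0$ otherwise. Then*

$$\Big\|\mathbb E\frac{Y(t)}{\mathrm{Tr}\,Y(t)}-Y(1)\Big\|_1\le\frac{C\lambda^4}\theta,\qquad\mathbb E\frac1{\mathrm{Tr}\,Y(t)}\le1+\frac{C\lambda^4}\theta .$$

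*Proof.* As a function of $\xi=\zeta^2$, $Y$ is entire and bounded by $e$ on $|\xi|\le1/(4\lambda^2)$. By Cauchy's estimate, $|\mathrm{Tr}\,Y-1|\le1/2$ on $|\xi|\le2/(C_0\lambda^2)$.

Both $Y/\mathrm{Tr}\,Y$ and $1/\mathrm{Tr}\,Y$ are analytic and bounded on this smaller disc. Their second derivatives in $\xi$ are thus at most $C\lambda^4$ on $[0,1/\theta]$. Since $t^2$ has mean one and variance at most $1/\theta$, Taylor's theorem proves the lemma. ∎

*Proof of Theorem 2.* By Proposition 11, it suffices to treat a centered $G$ with error $CL^{-2}$. We work in the frame in which $G$ is centered. For $t\in\mathbb C^m$, define

$$Q_\beta(t)=\sum_j\big(v_j^{\beta\parallel}+t_jv_j^{\beta\perp}\big)\cdot\sigma_j,\qquad V(t)=\sum_{\beta=1}^pU(Q_\beta(t)-x_\beta),$$

$$G(t)=H_\parallel-\sum_{\alpha=1}^qF_\alpha Q_\alpha(t)+V(t),$$

where the pins of the frame are listed first. Then $G(1,\dots,1)=G$, and conjugation by $Z_j$ reverses the sign of $t_j$.

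*The rounding process.* We sample by leverage scores, as in spectral sparsification [24]. Put $\ell_j=\sum_\beta|v_j^\beta|^2$, so that $\sum_j\ell_j=p\le2L^3$, and let $M=L^{157}$.

Start from $t=(1,\dots,1)$ and visit each $j$ with $\ell_j<1/M$ in turn. Set $t_j=(M\ell_j)^{-1/2}$ with probability $M\ell_j$, and $t_j=0$ otherwise. Units with $\ell_j=0$ are set to zero without any effect. Abort as soon as either of the following conditions fails:

$$\nu(t):=\sum_jt_j^2\ell_j\le L^5,\qquad\mathcal Z(G(t))\ge L^{-2}\mathcal Z(G). \tag{A5}$$

Throughout the process, each single-qubit coefficient vector of each $Q_\beta(t)$ has length at most one.

*Stability.* Suppose that (A5) holds. Let $E_1,\dots,E_q$ be traceless Hermitian operators of norm at most one on a single hidden qubit, and put

$$G'=H_\parallel-\sum_\alpha F_\alpha\big(Q_\alpha(t)+E_\alpha\big)+\tfrac12V(t).$$

The operators $Q_\alpha(t)$, $\alpha\le q$, are purely transverse, so $Q_\alpha(t)+E_\alpha$ has size at most $3L^5$. Write $W_\alpha=Q_\alpha(t)-x_\alpha$. For any state $\tau$, Lemma 7 with zero shift gives

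$$S(\tau)-\langle G'\rangle_\tau\le\log\mathcal Z(H)+2L^6+\sum_\alpha\Big\langle6L^2(W_\alpha^2+x_\alpha^2+1)-\tfrac12U(W_\alpha)\Big\rangle_\tau .$$

Now $6L^2y^2-U(y)/2\le18L^4R^4=18L^{36}$ for all real $y$, and $|x|\le L^{12}$. Hence

$$\log\mathcal Z(G')\le\log\mathcal Z(H)+19L^{37}. \tag{A6}$$

*One step.* Suppose that (A5) holds and that $j$ is visited next, so that $t_j=1$. Let $G_\zeta$ be $G(t)$ with $t_j$ replaced by $\zeta\in\mathbb C$. Assume that $\eta=|\zeta-1|\sqrt{\ell_j}$ lies in $(0,1]$.

By Lemma 8, the Hermitian part of the potential in $G_\zeta$ is at least $(1-\eta/2)V(t)-\eta L^3$. Taking $E_\alpha=\eta^{-1}\mathrm{Re}(\zeta-1)\,v_j^\alpha\cdot\sigma_j$, we obtain

$$\mathrm{Re}\,G_\zeta\ge(1-\eta)G(t)+\eta(G'-L^3).$$

Every matrix $A$ satisfies $\|e^A\|_1\le\mathrm{Tr}\,e^{\mathrm{Re}A}$ [25], and $\log\mathrm{Tr}\exp$ is monotone and convex. Using (A5), (A6) and $\kappa(G)\le L^6$, we find

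$$\|e^{-G_\zeta}\|_1\le\mathcal Z(G(t))\exp(\eta L^{38}).$$

Lemma 12 therefore applies to $Y(\zeta)=\mathrm{Tr}_h\,e^{-G_\zeta}/\mathcal Z(G(t))$, with $\lambda=L^{38}\sqrt{\ell_j}$ and $\theta=M\ell_j$. The step changes the expected visible state by at most $C\ell_jL^{-5}$. It multiplies the expectation of $1/\mathcal Z(G(t))$ by at most $1+C\ell_jL^{-5}$.

*The final machine.* Summing over $j$, the total error is at most $CL^{-2}$. When the process ends or aborts, $\mathcal Z(G)/\mathcal Z(G(t))$ has mean at most $2$. The quantity $\nu(t)$ is a martingale with mean $p\le2L^3$. By Markov's inequality, we abort with probability at most $4L^{-2}$.

If we do not abort, every $j$ with $t_j\ne0$ has $t_j^2\ell_j\ge1/M$. There are thus at most $ML^5=L^{162}$ such units. For every other $j$, the operator $Z_j$ commutes with $G(t)$. Conditioning on these $Z_j$ expresses $\rho_v(G(t))$ as a mixture of states $\rho_v(H')$ of the required form.

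It remains to bound the norms. Inequality (A2) gives $|x_\beta|\le\sqrt m+L^{10}$, so $\|Q_\beta(t)-x_\beta\|\le e^{0.6L}$. The terms outside $V(t)$ contribute at most $e^{2L}$ to each $B_\mu$. Hence $\|B_\mu\|\le e^{3L}$.

Discarding the aborted runs costs a further $CL^{-2}$. The total error is below $1/L$. ∎

## Appendix B: Proof of the Bound at Unlimited Width

Here we prove Theorem 4. Let $L=2^{cn}$. We assume that $\psi$ satisfies the conclusion of Theorem 3, and that each of its one-qubit marginals has largest eigenvalue at most $1/2+1/L$. The squared length of each Bloch vector has mean $3/(2^n+1)$, so these assumptions fail with probability $2^{-\Omega(n)}$.

Consider a QRBM of strength at most $L$, with $H_0=-\sum_\mu d_\mu P_\mu$. Adding an idle unit if necessary, we take $m\ge1$. Put

$$L'=\max(L,\log m),\qquad\Lambda=e^{L'/10},\qquad g=\log\mathcal Z(H)-\sum_j\log2\cosh|b_{j0}| .$$

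**Case 1: $g\ge(n+1)(\Lambda+1)$.** The machine is $L'$-bounded. By Proposition 11 and Lemma 10(ii), it suffices, up to an error $C/L^2$, to bound the fidelity of a state $\tau$ with $\Delta(\tau)\le L'^{27}$ in some frame.

Fix the eigenvalues $z$ of the $Z_j$. Then $H_\parallel$ is a sum of one-qubit visible fields and the constant $-\sum_jz_j\,b_{j0}\cdot u_j$. If some field has magnitude at least $\Lambda$, let $\Pi_z$ project one such qubit onto its state of higher energy. Otherwise let $\Pi_z=I$.

The projector $\Pi=\sum_z\Pi_z\otimes|z\rangle\langle z|$ commutes with $H_\parallel$, and

$$\mathrm{Tr}(\Pi e^{-H_\parallel})\le e^{-2\Lambda}\mathcal Z(H_\parallel)+(2e^\Lambda)^n\prod_j2\cosh|b_{j0}|\le2e^{-\Lambda}\mathcal Z(H).$$

Thus $\mathrm{Tr}\,e^{-H_\parallel+\Lambda\Pi}\le3\mathcal Z(H)$. By (1),

$$\langle\Pi\rangle_\tau\le(\Delta(\tau)+\log3)/\Lambda\le L^{-2}.$$

For every $z$ we have $\|(I-\Pi_z)\psi\|^2\le1/2+1/L$. Splitting $\tau^{1/2}=(I-\Pi)\tau^{1/2}+\Pi\tau^{1/2}$ gives

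$$\langle\psi|\mathrm{Tr}_h\tau|\psi\rangle^{1/2}\le(1/2+1/L)^{1/2}+1/L,$$

as required.

**Case 2: $g<(n+1)(\Lambda+1)$.** Use the frame at $s=0$. Apply (5) to the visible states $(I\pm P_\mu)/2^n$. Choosing the better sign gives $|d_\mu|\le g+mL$. Averaging over the two signs, and using (6) and the convexity of $\log\cosh$, gives

$$\sum_j|b_{j\mu}^\perp|^2\le4Lg.$$

If $m\le e^L$, the first bound shows that $H\in\mathcal M(L)$, and Theorem 3 applies.

If $m>e^L$, put $\gamma_j=\sum_\mu|b_{j\mu}^\perp|$. The second bound gives $\sum_j\gamma_j^2\le4L^3g\le m^{1/8}$.

Multiplying the transverse couplings of unit $j$ by $\zeta$ changes the Hamiltonian by at most $|\zeta-1|\gamma_j$ in norm. Lemma 12 therefore applies with $\lambda=\gamma_j$, whatever has been done to the other units. Round in turn each unit with $0<\theta_j:=m^{1/4}\gamma_j^2<1$. This has three effects.

- The expected visible state changes by at most $Cm^{-1/8}$.
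- The strength increases by at most $m^{-1/8}$.
- The expected number of units that retain transverse couplings is at most $m^{3/8}$. This number exceeds $\sqrt m$ with probability at most $m^{-1/8}$.

After conditioning on the classical units, $\rho_v(H)$ is within $Cm^{-1/8}$ of a mixture of visible states of QRBMs with at most $\sqrt m$ hidden units.

Now start from strength $L/2$ and apply the dichotomy repeatedly to each component. Each reduction starts from a width above $e^L$ and reduces it to at most its square root. Along any branch, the errors and the increases in strength thus sum to $O(e^{-L/8})$. In particular the strength stays below $L$. Every branch ends in Case 1 or in $\mathcal M(L)$, which proves the theorem. ∎

## Appendix C: Proof of Universality

Here we prove Theorem 5. For a hidden qubit $y$, write $N_y=|1\rangle\langle1|_y$.

### 1. One hidden layer

Mix the target with $I/2^n$, with weight $\epsilon/4$, to obtain $\omega$. Put $X=\log\omega$, so that $\|X\|\le n+\log(4/\epsilon)$.

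Let $|s\rangle=\bigotimes_i|s_i\rangle$ range over the $6^n$ products of Pauli eigenstates. Checking one qubit at a time gives

$$X=3^{-n}\sum_s\mathrm{Tr}\Big[X\bigotimes_i(3|s_i\rangle\langle s_i|-I)\Big]|s\rangle\langle s|,\qquad\sum_s|s\rangle\langle s|=3^nI .$$

Hence $K=X+3^n\|X\|I$ has the form $\sum_sc_s|s\rangle\langle s|$ with $0\le c_s\le2\|X\|$, and $e^K\propto\omega$.

Let $d_s=\sum_i(I-|s_i\rangle\langle s_i|)$, and consider the QRBM

$$H=\sum_s\Big[J(I+Jd_s)\otimes N_s+\sqrt{Jc_s}\;\sigma_s^x\Big].$$

Put $B=1+\sum_s\sqrt{c_s}$, and take $J$ large enough that $\delta=B^3/\sqrt J$ is small.

Split the space into the sector with all $N_s=0$ and its complement. The first diagonal block of $H$ vanishes. The off-diagonal block $T$ has norm at most $B\sqrt J$, and the second diagonal block $A$ is at least $J-B\sqrt J$. For $0\le\lambda\le\sqrt J$, the resolvent identity gives

$$T^\dagger(A-\lambda)^{-1}T=\sum_sc_s(I+Jd_s)^{-1}+O(\delta)=K+O(\delta).$$

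Completing the square with $\lambda=\sqrt J$ shows that $H\ge(-K-C\delta)\oplus\sqrt J$. Therefore

$$\mathcal Z(H)\le e^{C\delta}\,\mathrm{Tr}\,e^K+2^{n+6^n}e^{-\sqrt J}.$$

Next consider the isometry

$$W=\begin{pmatrix}I\\-A^{-1}T\end{pmatrix}(I+T^\dagger A^{-2}T)^{-1/2}.$$

It is within $O(\delta)$ of the inclusion of the first sector, and $W^\dagger HW=-K+O(\delta)$. By (1) and $\mathrm{Tr}\,e^K\ge1$,

$$D(W\omega W^\dagger\|\rho(H))\le C\delta+2^{n+6^n}e^{-\sqrt J}.$$

Pinsker's inequality proves part (a) with $J=(2^n/\epsilon)^{O(1)}$. ∎

### 2. Two hidden layers

We first construct a Hamiltonian for one particle coupled to the visible qubits. We then replace each site by a hidden qubit.

*The nodes.* Take levels $k=0,\dots,2n$, where the nodes of level $k$ are the binary strings of length $\min(k,2n-k)$. The node of level $0$ is the root.

Put $a_x=\langle x|\psi\rangle$ for strings of length $n$, and $a_x=(|a_{x0}|^2+|a_{x1}|^2)^{1/2}$ for shorter strings. Define maps from level $k-1$ to level $k$ by

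$$T_k=\sum_{x,b}|0\rangle\langle b|_k\otimes|xb\rangle\langle x|\quad(k\le n),\qquad T_k=I\otimes\sum_{x,b}\frac{\overline{a_{xb}}}{a_x}|x\rangle\langle xb|\quad(k>n),$$

with $0/0=0$. These are contractions, and $T_{2n}\cdots T_1$ acts on the visible qubits as $|0^n\rangle\langle\psi|$.

Let $\alpha^2=\epsilon/n$. For $\Phi=(\phi_0,\dots,\phi_{2n})$, put $\tilde\phi_0=\alpha\phi_0$ and $\tilde\phi_k=\phi_k$ for $k\ge1$. Define an operator $\mathcal Q$ by

$$\langle\Phi|\mathcal Q|\Phi\rangle=\sum_{k=1}^{2n}\Big(\|\tilde\phi_k-T_k\tilde\phi_{k-1}\|^2+\|D_k\tilde\phi_{k-1}\|^2\Big),\qquad D_k=(I-T_k^\dagger T_k)^{1/2}.$$

Its diagonal blocks are scalars, and it annihilates $\Phi_0=(\psi,\alpha T_1\psi,\dots,\alpha T_{2n}\cdots T_1\psi)$.

Suppose that $\langle\Phi|\mathcal Q|\Phi\rangle=\delta^2$, and let $\chi_k=T_k\cdots T_1\tilde\phi_0$. Then $\|\tilde\phi_k-\chi_k\|\le\sqrt{2n}\,\delta$, and

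$$\|\tilde\phi_0\|^2-|\langle\psi|\tilde\phi_0\rangle|^2=\sum_k\|D_k\chi_{k-1}\|^2\le10n^2\delta^2 .$$

The squared distance from $\Phi$ to $\mathbb C\Phi_0$ is therefore $O(n^2\delta^2/\alpha^2+n^3\delta^2)=O(n^3\delta^2/\epsilon)$.

*The mediators.* An edge from node $u$ to node $u'$ contributes $-K\otimes|u'\rangle\langle u|+\text{h.c.}$ to $\mathcal Q$. Here $K=\sum_Pk_PP$, where $P$ ranges over the identity and the Pauli operators of one visible qubit, and $|k_P|\le1$.

For each edge, each $P$ and each sign, add a mediator site $y$ with the terms

$$\alpha^{-2}(2\pm P)^{-1}\otimes|y\rangle\langle y|+\alpha^{-1}\big(|c_\pm\rangle\langle y|+\text{h.c.}\big),\qquad|c_\pm\rangle=\frac{|u\rangle\pm k_P|u'\rangle}{\sqrt2}.$$

Let $A$ be the resulting mediator block, and let $\Theta$ be the block from mediators to nodes. We have

$$\sum_\pm(2\pm P)\otimes|c_\pm\rangle\langle c_\pm|=2|u\rangle\langle u|+2|k_P|^2|u'\rangle\langle u'|+\big(k_PP\otimes|u'\rangle\langle u|+\text{h.c.}\big).$$

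So $\mathcal Q+\Theta A^{-1}\Theta^\dagger$ consists only of scalar on-site energies. Take it as the node block of the one-particle Hamiltonian $\mathsf h$. On a vector with node part $\Phi$ and mediator part $\Xi$, the quadratic form of $\mathsf h$ is

$$\langle\Phi|\mathcal Q|\Phi\rangle+\|A^{1/2}(\Xi+A^{-1}\Theta^\dagger\Phi)\|^2 .$$

We have $A\ge1/3$, and $\|A^{-1}\Theta^\dagger\|=O(\alpha)$ because all degrees are bounded. Thus $\mathsf h\ge0$ has a unique normalized zero mode $\Omega$, up to phase, and a gap of at least $\gamma=\epsilon/(Cn^3)$. The squared overlap of $\Omega$ with $\psi\otimes|\text{root}\rangle$ is $1-O(\epsilon)$.

*The machine.* Replace each of the $m=O(2^n)$ sites by a qubit. Replace $|y\rangle\langle y'|$ by $\sigma_y^+\sigma_{y'}^-$, where $\sigma^+=|1\rangle\langle0|$, and call the result $\hat{\mathsf h}$.

This operator is two-local. The mediators form the first hidden layer and the nodes form the second. No visible biases arise, because $(2+P)^{-1}+(2-P)^{-1}=4/3$.

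The operator $\hat{\mathsf h}$ conserves $\hat N=\sum_yN_y$. On the sector $\hat N=N$, it is the compression of $\sum_{i=1}^N\mathsf h^{(i)}$ to the symmetric states without double occupancy, where $\mathsf h^{(i)}$ acts on the visible qubits and particle $i$. Hence $\hat{\mathsf h}\ge0$. Put

$$H_*=\hat{\mathsf h}/\gamma+(\hat N+1)/2-N_{\rm root}.$$

Inspecting the sectors $N=0$, $N=1$ and $N\ge2$ gives

$$H_*\ge\tfrac12(I-|\Omega\rangle\langle\Omega|),\qquad H_*\ge\tfrac12(\hat N-1),\qquad\langle\Omega|H_*|\Omega\rangle=O(\epsilon).$$

Let $H=\beta H_*$ with $\beta=Cn/\epsilon$, and let $E=\langle H_*\rangle_{\rho(H)}$. Applying (1) to the Hamiltonian $\hat N\log m$ gives

$$S(\rho(H))\le n+1+(1+2E)\log m.$$

Applying (1) to $H$ with the trial state $\Omega$ gives $\beta E\le O(\beta\epsilon)+S(\rho(H))$. Since $\log m=O(n)$, these two bounds imply $E=O(\epsilon)$.

It follows that $\langle\Omega|\rho(H)|\Omega\rangle\ge1-O(\epsilon)$, and so $\langle\psi|\rho_v(H)|\psi\rangle\ge1-O(\epsilon)$. All weights are $O(\beta/(\gamma\alpha^2))=O(n^5/\epsilon^3)$, which proves part (b). ∎
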